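# Transfer Learning for Linear Regression: an Exact and Rate-Optimal Test of Gain without a Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fine-tuning a source model can raise or lower the prediction risk on a target task. For the Gaussian linear model, Obst et al. (2021) proposed a test of whether the risk is lowered at a given input. Its level is guaranteed only if a bound on the distance between the two regression vectors is known. We remove this assumption and determine how much power is then available. With both noise variances unknown, we construct a test whose rejection probability is exactly the nominal level plus a positive multiple of the gain. Its power is within $O(K/n+1/m)$ of the uniformly most powerful test that knows both variances, where $m,n$ are the residual degrees of freedom and $K$ is an explicit constant of the transfer rule. For fine-tuning, no test improves on this rate. Uniformly in $K$, the power is also within $O(\min(m,n)^{-1/2})$ of that of the best invariant test.

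**Keywords:** Linear regression · Transfer learning · Fine-tuning · Unbiased test · Minimax regret

## 1 Introduction

Suppose that predictions are needed for a target task $\mathcal T$ with few labelled samples, while a related source task $\mathcal S$ has many. One can train on the target alone, or train on the source and then fine-tune on the target. The second option may reduce the variance, but it introduces a bias, and the data must be used to decide which effect is larger.

For linear models this trade-off has been computed in several settings. Chen et al. (2015) study penalized pooling and weighted averages of least squares estimators. Dar and Baraniuk (2022) treat the transfer of a subset of the coefficients, and Silvestrin et al. (2022) treat tasks with different input dimensions. Obst et al. (2021) turn the comparison into a testing problem. They define the *gain* at an input $x$ as the reduction in quadratic prediction risk due to fine-tuning, and their Theorem 1 gives an $\mathcal F$-test of the hypothesis that it is nonpositive. That test needs a number $\rho\ge\|\beta_T-\beta_S\|/\sigma_T$. It depends on the responses only through the two residual variances, so it cannot detect that $\rho$ is wrong. Cherkaoui et al. (2025) test the gain of pooled ridge regression with a Cantelli-type confidence bound. They do not assume Gaussian noise, but their bound involves the noise variances and the unknown regression vectors. Peng et al. (2026) test whether the discrepancy between two regression functions exceeds a chosen tolerance, which is a different question from the sign of the gain.

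The problem also has classical relatives. Toro-Vizcarrondo and Wallace (1968) compare the mean squared errors of restricted and unrestricted least squares when there is one unknown variance. With known variances our problem is an equivalence test, whose optimal solution is known (Romano, 2005). Brown et al. (1997) give an unbiased equivalence test for a fixed margin and one unknown variance. In our case two variances are unknown, and both enter the margin as well as the noise.

Our construction combines two old ideas. The first is the method of Wijsman (1958), developed by Linnik (1968), which produces similar tests by applying a suitable operator to an auxiliary function. The second is the differential equation of Stein (1986), which we use to choose that function. The main work is to show that this choice gives optimal power uniformly over the problem. Our contributions are these:

1. We give a test of gain that needs no prior, has exact level and is strictly unbiased, for any weight matrix.
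2. We find the order of the minimax loss of power caused by the unknown variances, and show that the test attains it.
3. We show that the test is asymptotically uniformly most powerful among invariant tests, uniformly over the designs, the dimension, the input and the number of gradient steps.
4. When a valid $\rho$ is known, we give a combined test that keeps the power of the test of Obst et al., up to a factor tending to one, and also has power where theirs vanishes.

Section 2 describes the model and reduces it to three statistics. Section 3 gives the test and the main theorem. Section 4 discusses the role of the sample sizes, and Section 5 concludes. All proofs are in the appendix.

## 2 Model transfer

For $\nu\in\{S,T\}$ we observe independent vectors $Y_\nu\sim\mathcal N(X_\nu\beta_\nu,\sigma_\nu^2I_{N_\nu})$, where $X_\nu$ is a deterministic $N_\nu\times D$ matrix of rank $D$. The parameter $\theta=(\beta_S,\beta_T,\sigma_S,\sigma_T)$ is unknown and unrestricted. Write
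$$\Sigma_\nu=X_\nu^\top X_\nu,\qquad \hat\beta_\nu=\Sigma_\nu^{-1}X_\nu^\top Y_\nu,\qquad \hat\sigma_\nu^2=\|Y_\nu-X_\nu\hat\beta_\nu\|^2/(N_\nu-D).$$
Put $m=N_S-D$, $n=N_T-D$ and $N=\min(m,n)$. We assume $N\ge5$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

### 2.1 Transfer estimators

For a deterministic matrix $W$, consider $\hat\beta(W)=W\hat\beta_S+(I_D-W)\hat\beta_T$. Obst et al. (2021, Proposition 1) show that $k$ gradient steps of size $\alpha$ on the target loss, started at $\hat\beta_S$, give $W=(I_D-\alpha\Sigma_T)^k$. We allow any $W$, symmetric or not.

Fix $x\in\mathbb R^D$ and assume $u=W^\top x\ne0$, since otherwise the two predictions coincide. Define
$$Z=u^\top(\hat\beta_S-\hat\beta_T),\qquad \mu=u^\top(\beta_S-\beta_T),\qquad v_\nu=\sigma_\nu^2\,u^\top\Sigma_\nu^{-1}u,\qquad \hat v_\nu=\hat\sigma_\nu^2\,u^\top\Sigma_\nu^{-1}u,$$
$$K=\frac{2\,u^\top\Sigma_T^{-1}x}{u^\top\Sigma_T^{-1}u},\qquad v=v_S+v_T,\qquad V=Kv_T .$$
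The constant $K$ is known. For fine-tuning with $0<\alpha<1/\lambda_{\max}(\Sigma_T)$, diagonalizing $\Sigma_T$ gives
$$2\le 2\big(1-\alpha\lambda_{\min}(\Sigma_T)\big)^{-k}\le K\le2\big(1-\alpha\lambda_{\max}(\Sigma_T)\big)^{-k}.\tag{1}$$

### 2.2 Transfer gain

For an independent target response $y$ at $x$, the gain is
$$\Delta\mathcal R(x)=\mathbb E(y-x^\top\hat\beta_T)^2-\mathbb E(y-x^\top\hat\beta(W))^2 .$$
The following is the gain formula of Obst et al. in our coordinates.

**Proposition 1.** *The statistics $Z\sim\mathcal N(\mu,v)$, $\hat v_S\sim v_S\chi^2_m/m$ and $\hat v_T\sim v_T\chi_n^2/n$ are independent, and*
$$\Delta\mathcal R(x)=V-v-\mu^2 .$$

We test $H_0:\Delta\mathcal R(x)\le0$ against $H_1:\Delta\mathcal R(x)>0$ at a level $a\in(0,1)$. If $K\le1$ then $H_1$ is empty, so we assume $K>1$. A test is a function of the data with values in $[0,1]$, read as a rejection probability.

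Let $R=v_S/v_T$ and $\hat R=\hat v_S/\hat v_T$, and let $q^b$ be the $b$-quantile of $\mathcal F(m,n)$. The test of Obst et al. is
$$\psi_\rho=\mathbb 1\{\hat R<R_0\,q^a\},\qquad R_0=K-1-\frac{\rho^2\|u\|^2}{u^\top\Sigma_T^{-1}u}.$$
If $R_0\le0$, it never rejects. If $R_0>0$, its rejection probability tends to one as $R\to0$, whatever $\mu$ is. Without the prior bound its size is therefore either $0$ or $1$.

We measure power against two classical benchmarks. Write $\theta'\sim\theta$ when the two parameters share $(\mu,\sigma_S,\sigma_T)$, so that they have the same gain. Call a test *invariant* if it is a function of $(Z,\hat v_S,\hat v_T)$.

**Proposition 2.**

*(a) Suppose that the variances are known and $V>v$. Let $c^*$ be the $a$-quantile of $|\mathcal N(\sqrt{V-v},v)|$. Then $\psi^*=\mathbb 1\{|Z|\le c^*\}$ is uniformly most powerful at level $a$ among all tests based on $(Y_S,Y_T)$.*

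*(b) With unknown variances, for every level-$a$ test $\psi'$ there is an invariant level-$a$ test $\tilde\psi$ such that $\mathbb E_\theta\tilde\psi\ge\inf_{\theta'\sim\theta}\mathbb E_{\theta'}\psi'$ for all $\theta$.*

We call $\Pi^*(\theta)=\mathbb E_\theta\psi^*$ the *oracle power*. It bounds the power of every level-$a$ test at $\theta\in H_1$.

## 3 Exact test for positiveness of transfer

We begin with a plug-in version of $\psi^*$, and then correct it so that its power function satisfies an exact identity.

### 3.1 Expression of the test

For $\ell\ge0$ put $\lambda=\ell^2-1$, $\operatorname{ch}(r)=\cosh(\sqrt\lambda\,r)$ and $\operatorname{sh}(r)=\sinh(\sqrt\lambda\,r)/\sqrt\lambda$. These are real entire functions of $\lambda$, and they are trigonometric when $\lambda<0$. Let
$$F(\zeta,\ell)=2e^{-\lambda/2}\int_0^\zeta\operatorname{ch}(r)\varphi(r)\,dr .$$
For $b\in(0,1)$, let $c_b(\ell)$ be the smallest positive root of $F(\cdot,\ell)=b$. To a value $(z,s,t)$ of $(Z,\hat v_S,\hat v_T)$ we attach
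$$\tau^2=s+t+\frac{Kt}{2n},\qquad \zeta=\frac z\tau,\qquad \ell=\frac{\sqrt{Kt}}\tau,\qquad p=\inf\{b\in(0,1):|\zeta|\le c_b(\ell)\},$$
with $\inf\emptyset=1$. When $\ell\ge1$, this plug-in p-value is
$$p=\Phi\big(|\zeta|-\sqrt{\ell^2-1}\big)-\Phi\big(-|\zeta|-\sqrt{\ell^2-1}\big).$$
The term $Kt/(2n)$ in $\tau^2$ accounts for the error in estimating $\sqrt V$. The population versions of $\tau^2$ and $\ell$ are $\tau_0^2=v+V/(2n)$ and $\ell_0=\sqrt V/\tau_0$.

Next we smooth the rule $\mathbb 1\{p\le a\}$. Let $a_0=\frac12\min(a,1-a)$, $I=[a-a_0,a+a_0]$ and $\kappa_h(r)=h/(h^2+r^2)$. For a bandwidth $h\in(0,1]$, let $\varpi$ be the probability density proportional to $\kappa_h(b-a)\,(a_0^2-(b-a)^2)_+^2$. Set
$$f(\zeta,\ell)=\int_p^1\varpi(b)\,db-a,\qquad g(\zeta,\ell)=-\int_0^\infty\operatorname{sh}(r)\,e^{-\zeta r-r^2/2}f(\zeta+r,\ell)\,dr,\tag{2}$$
and $G(z,s,t)=\tau^{-2}g(\zeta,\ell)$.

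Finally, for a function $\mathcal G(z,s,t)$ define
$$\mathsf A_S\mathcal G=\int_0^\infty\mathcal G(z,se^{-2r/m},t)e^{-r}dr,\qquad \mathsf A_T\mathcal G=\int_0^\infty\mathcal G(z,s,te^{-2r/n})e^{-r}dr,$$
and $\mathsf M=s\mathsf A_S+t\mathsf A_T$. The test is
$$\psi=a+\gamma\,\mathcal LG,\qquad \mathcal LG=Kt\,\mathsf A_TG-z^2G+2\,\mathsf M(z\,\partial_zG)-\mathsf M^2(\partial_z^2G),\tag{3}$$
where $\gamma$ is the largest number in $(0,1]$ for which $0\le\psi\le1$ everywhere. It depends only on $(a,K,m,n,h)$. Put
$$\varepsilon=\frac{\sqrt{\min(K,n)}}{n}+\frac1m .$$

**Theorem 1.** *For each $a\in(0,1)$ there are constants $C_0,C$, depending only on $a$, such that the following holds for all designs with $N\ge5$ and all $W,x$ with $K>1$.*

*(i) **Exactness.** For every $h\in(0,1]$ the test (3) is well defined, $G>0$, and for every $\theta$,*
$$\mathbb E_\theta\psi=a+\gamma\,\mathbb E_\theta[G]\;\Delta\mathcal R(x).\tag{4}$$
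*Hence the rejection probability is below, equal to or above $a$ according as the gain is negative, zero or positive.*

*From now on let $h=\min(1,C_0\varepsilon)$.*

*(ii) **Oracle inequality.** For every $\theta\in H_1$,*
$$\Pi^*(\theta)-\mathbb E_\theta\psi\le C\min\Big\{1,\frac Kn+\frac1m\Big\}.$$

*(iii) **Matching lower bound.** If $K\ge2$, as in (1), then every level-$a$ test $\psi'$ satisfies*
$$\sup_{\theta\in H_1}\big\{\Pi^*(\theta)-\mathbb E_\theta\psi'\big\}\ge\frac1C\min\Big\{1,\frac Kn+\frac1m\Big\}.$$

*(iv) **P-value and power.** We have $|\psi-\mathbb 1\{p\le a\}|\le C\varepsilon/|p-a|$. For every $\theta$, both $\mathbb E_\theta\psi$ and $\mathbb P_\theta(p\le a)$ are within $C/\sqrt N$ of*
$$\Pi_a(\theta)=\Phi\big(c_a(\ell_0)-\mu/\tau_0\big)+\Phi\big(c_a(\ell_0)+\mu/\tau_0\big)-1 .$$

*(v) **Optimality for all $K$.** For every level-$a$ test $\psi'$ and every $\theta\in H_1$,*
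$$\inf_{\theta'\sim\theta}\mathbb E_{\theta'}\psi'\le\mathbb E_\theta\psi+C/\sqrt N .$$

Nothing is assumed about $\beta_T-\beta_S$, and the constants do not depend on $D$. In (v) the competitor may be designed for the particular alternative $\theta$, and the infimum can be dropped if it is invariant.

The test $\psi$ is randomized, but by (iv) the randomization is small unless $p$ is close to $a$. The required uniform variable can be read off the direction of the target residual vector, which is uniform on a sphere and independent of $(Z,\hat v_S,\hat v_T)$. One may instead use the nonrandomized rule $p\le a$. It has level at most $a+2C/\sqrt N$, and its power differs from that of $\psi$ by at most $2C/\sqrt N$.

### 3.2 Role of $h$, $k$ and $\rho$

The bandwidth affects only the power, because (4) holds for every $h$. In particular, the validity of the test does not depend on knowing $C_0$.

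Obst et al. observe that their test tends to reject when $k$ is large, although the gain is then negligible. A margin removes this effect. The hypothesis $\Delta\mathcal R(x)\le\Delta_0\,\sigma_T^2x^\top\Sigma_T^{-1}x$ has the same form as $H_0$, with $K$ replaced by $K-\Delta_0\,x^\top\Sigma_T^{-1}x/u^\top\Sigma_T^{-1}u$. Theorem 1 applies with this new constant. For fixed $\Delta_0>0$ the constant falls below $1$ when $k$ is large, and the alternative is then empty.

A correct value of $\rho$ is additional information, and $\psi_\rho$ can then be more powerful than any prior-free test when $R<R_0$. A switching rule, in the spirit of Berger and Boos (1994), retains this advantage. Suppose $R_0>0$. Put $a'=a/N$, $R_1=R_0q^a/q^{a'}$, $R_2=R_1q^{1-a'}/q^{a'}$ and
$$\bar\psi=\Big(1-\frac1N\Big)\Big(\psi_\rho+\psi\,\mathbb 1\{\hat R>R_1q^{1-a'}\}\Big).$$

**Proposition 3.** *If $\rho\ge\|\beta_T-\beta_S\|/\sigma_T$, then $\bar\psi$ has level $a$. Moreover $\bar\psi\ge(1-1/N)\psi_\rho$, and for $R\ge R_2$,*
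$$\mathbb E_\theta\psi_\rho\le a/N,\qquad \mathbb E_\theta\bar\psi\ge\mathbb E_\theta\psi-2/N .$$
*Finally, $R_2/R_0\to1$ as $N\to\infty$.*

## 4 Interpretation of the power with sample sizes

By parts (ii) and (iii), the oracle power can be approached uniformly over $H_1$ for fine-tuning if and only if $m\to\infty$ and $K/n\to0$. By (1), $K$ grows geometrically with $k$. The target sample needed to imitate the oracle therefore grows geometrically with the number of gradient steps, while the source sample needed does not. Beyond that range, part (v) shows that $\psi$ remains nearly optimal among valid invariant tests.

The theorem also identifies the gains that can be certified.

**Proposition 4.** *Consider any sequence of problems and alternatives with $N\to\infty$. The power of $\psi$ tends to one if and only if*
$$\frac{\Delta\mathcal R(x)}{\sqrt{vV}+V/\sqrt n}\longrightarrow\infty .$$
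*If this fails, no invariant level-$a$ test has power tending to one. For all sample sizes, every level-$a$ test has power at most $a\,e^{\Delta\mathcal R(x)/(2v)}\le a\,e^{(K-1)/2}$ on $H_1$.*

For example, the untuned source model has $K=2$. No prior-free test at level $5\%$ can certify its gain with probability above $8.3\%$, however large the samples are. Fine-tuning increases $K$, and this is what makes certification possible.

## 5 Conclusion and future work

The sign of the transfer gain can be tested exactly without any knowledge of the distance between the tasks. For fine-tuning, the cost in power of the two unknown variances is of order $\min\{1,K/n+1/m\}$, and one explicit test attains it.

Several points remain open. The constants have not been optimized, and we report no numerical study. We do not claim that the rate $N^{-1/2}$ in part (v) is sharp. As in the theorem of Obst et al., the noise is Gaussian and $W$ and $x$ are fixed independently of the responses. An optimal test that remains valid after a data-driven choice of $k$ would be a natural next step.

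## Appendix

## A Details of the proofs

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $a$, and in particular not on $h$. A prime on a function of $(\zeta,\ell)$ denotes $\partial_\zeta$. We use the commuting operators $\mathsf X=\zeta\partial_\zeta+\ell\partial_\ell$ and $\mathsf Y=\zeta\partial_\zeta$, and the quantities
$$L=1+\ell,\qquad \xi=|\zeta|-c_a(\ell),\qquad \Lambda=1+\kappa_h(\xi)+\kappa_{h+1/L}(\xi).$$
When $\ell\ge2$ we write $\delta=\sqrt\lambda\asymp L$ and $d_\pm=\delta\mp\zeta$. Then
$$\mathsf Xd_\pm=d_\pm+\delta^{-1},\qquad \mathsf X\delta^{-1}=-\delta^{-1}-\delta^{-3}.\tag{5}$$

### A.1 Proof of Propositions 1 and 2

The distributions in Proposition 1 are standard. We have $x^\top\hat\beta(W)=x^\top\hat\beta_T+Z$ and $\operatorname{Cov}(x^\top\hat\beta_T,Z)=-V/2$. Since $\hat\beta_T$ is unbiased, expanding the square gives $\Delta\mathcal R(x)=V-\mathbb EZ^2$.

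For Proposition 2(a), the test $\psi^*$ is uniformly most powerful for $|\mu|\ge\sqrt{V-v}$ among tests based on $Z$ (Lehmann and Romano, 2005, Section 3.7). Through any alternative, consider the line of parameters $(\beta_S,\beta_T)$ with direction $(\sigma_S^2\Sigma_S^{-1}u,-\sigma_T^2\Sigma_T^{-1}u)$. On this line $Z$ is sufficient and $\mu$ takes every real value. So no test based on the full data is more powerful.

For (b), sufficiency lets us take $\psi'$ to be a function of $(\hat\beta_S,\hat\beta_T,\hat\sigma_S,\hat\sigma_T)$. Consider the translations of $(\hat\beta_S,\hat\beta_T)$ by $(b_S,b_T)$ with $u^\top b_S=u^\top b_T$. The maximal invariant is $(Z,\hat v_S,\hat v_T)$, and the parameter orbits are the classes of $\sim$. For a translation group, the Hunt–Stein theorem (Lehmann and Romano, 2005, Sections 6.5 and 8.5) gives an invariant test whose rejection probability lies between the infimum and the supremum of that of $\psi'$ on each orbit. ∎

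### A.2 The thresholds

**Lemma 1.** *The root $c_b(\ell)$ exists and is analytic in $(b,\ell)$, and $\operatorname{ch}>0$ on $[0,c_b(\ell)]$. We have $p\le b$ if and only if $|\zeta|\le c_b(\ell)$. For $b\in I$,*
$$c_b\gtrsim1,\qquad |c_b-\ell|+|\ell\,\partial_\ell c_b-\ell|+|\partial_bc_b|+|\partial_b^2c_b|\lesssim1 .\tag{6}$$
*The function $f$ is $C^2$, and*
$$|p-a|\asymp\min(1,|\xi|),\qquad |f'|+|\mathsf Xf|+h|\mathsf X^2f|\lesssim\kappa_h(\xi)\,\mathbb 1\{p\in I\}.\tag{7}$$

*Proof.* In all cases $F(\infty,\ell)=1$ and $\partial_\zeta F\le2$. For $\lambda\ge0$, $F$ is strictly increasing. For $\lambda=-\omega^2<0$, it is strictly increasing on $[0,\pi/(2\omega)]$. It exceeds $1$ at the right endpoint, because $\int_{\pi/(2\omega)}^\infty\cos(\omega r)\varphi(r)\,dr<0$ by the alternating series test. This gives the existence of $c_b$, the positivity of $\operatorname{ch}$, the description of $\{p\le b\}$ and $c_b\ge b/2$. Analyticity follows from the implicit function theorem.

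On the strip $\{\zeta>0,\ p\in I\}$ we have $p=F$, and we claim that
$$|\zeta-\ell|\lesssim1,\qquad F'\asymp1,\qquad |F''|+|\mathsf XF|+|\mathsf X^2F|\lesssim1 .$$
For $\ell\le2$ this follows by compactness. For $\ell\ge2$, the function $F=\Phi(-d_+)-\Phi(-d_-)$ lies between $2\Phi(-d_+)-1$ and $\Phi(-d_+)$. Hence $|d_+|\lesssim1$ and $F'=\varphi(d_+)+\varphi(d_-)\asymp1$. By (5), the other derivatives are sums of terms $\varphi(d_\pm)$ times a polynomial in $(d_\pm,\delta^{-1})$, so they are bounded.

Implicit differentiation now gives (6), using $\ell\partial_\ell c_b-c_b=-\mathsf XF/F'$. If $p\in I$, then $|p-a|\asymp|\xi|$. Otherwise $|p-a|\asymp1$ and $|\xi|\gtrsim1$. Finally, the normalizing constant of $\varpi$ is of order one, so $\varpi$ is $C^1$ with $\varpi+h|\varpi'|\lesssim\kappa_h(\cdot-a)\mathbb 1_I$. The chain rule gives the rest of (7). ∎

### A.3 The function $g$

**Lemma 2.** *The function $g$ is positive, even in $\zeta$, and solves*
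$$(\ell^2-\zeta^2)g+2\zeta g'-g''=f .\tag{8}$$
*It satisfies*
$$L|g|+L|\mathsf Xg|+Lh|\mathsf X^2g|+|\mathsf Yg|\lesssim1,\tag{9}$$
$$L|g''|+|\mathsf X\mathsf Yg|+|\mathsf Xg''|+L^{-1}|\mathsf Y^2g|+L^{-1}|\mathsf Yg''|\lesssim\Lambda .\tag{10}$$

*Proof.* Since $\varpi$ has mean $a$, the function $f$ is the $\varpi$-mixture of $f_b=\mathbb 1\{|\zeta|\le c_b\}-b$. Thus $\varphi g$ is the mixture of
$$H_b(\zeta)=-\int_\zeta^\infty\operatorname{sh}(r-\zeta)f_b(r)\varphi(r)\,dr .$$
Differentiation gives $\lambda H_b-H_b''=f_b\varphi$ away from $\pm c_b$, and the same computation with $f$ gives (8). By the definition of $c_b$, we have $H_b'(0)=\int_0^\infty\operatorname{ch}(r)f_b(r)\varphi(r)\,dr=0$. So $H_b$ is even, by uniqueness for the differential equation.

For $\zeta\ge c_b$ we have $H_b=b\int_0^\infty\operatorname{sh}(r)\varphi(\zeta+r)\,dr>0$, using the alternating series test if $\lambda<0$. On $[0,c_b]$, the function $H_b'\operatorname{ch}-H_b\operatorname{ch}'$ starts at $0$ and has derivative $-f_b\varphi\operatorname{ch}<0$. So $H_b/\operatorname{ch}$ decreases there to a positive value. Hence $g>0$.

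It suffices to prove the bounds for $\zeta\ge0$. Fix $B\ge2$ such that $c_b\le\ell+B-1$ for all $b\in I$. For the Gaussian-tailed kernels $\mathcal K(r,\zeta,\ell)$ used below, integration by parts in $r$ gives
$$\mathsf X\int_0^\infty\mathcal K\,f\,dr=\int_0^\infty\Big\{\big(\mathsf X\mathcal K+\partial_r(r\mathcal K)\big)f+\mathcal K\,\mathsf Xf\Big\}\,dr,\tag{11}$$
where $f$ and $\mathsf Xf$ are evaluated at $(\zeta\pm r,\ell)$. The same holds with $\mathsf Xf$ in place of $f$.

*Case 1: $\zeta\ge\ell+B$.* Here $g=a\int_0^\infty\operatorname{sh}(r)e^{-\zeta r-r^2/2}dr$. Write $\mathsf X=(\zeta\partial_\zeta+2\lambda\partial_\lambda)+2\partial_\lambda$. The operator in parentheses acts on $\partial_\lambda^j\operatorname{sh}(r)\,e^{-\zeta r}$ as $r\partial_r-2j-1$. After integration by parts, $\mathsf X^q\partial_\zeta^ig$ is therefore a finite sum of integrals
$$\int_0^\infty r^iP(r)\,\partial_\lambda^j\operatorname{sh}(r)\,e^{-\zeta r-r^2/2}\,dr$$
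with fixed polynomials $P$. Comparing power series gives $|\partial_\lambda^j\operatorname{sh}(r)|\le r^{2j}\sinh(Lr)/L$. For $q\le2$ and $i\le3$ we obtain
$$|\mathsf X^q\partial_\zeta^ig|\lesssim\int_0^\infty r^i\,\frac{\sinh(Lr)}L\,e^{-\zeta r}dr=\Big|\partial_\zeta^i\frac1{\zeta^2-L^2}\Big|\lesssim\frac1{(\zeta+L)(\zeta-L)^{i+1}} .$$
Since $\zeta-L\ge1$, this implies (9) and (10).

*Case 2: $\zeta\le\ell+B$ and $\ell\le2$.* Both $g$ and
$$g'=\zeta g+\int_0^\infty\operatorname{ch}(r)e^{-\zeta r-r^2/2}f(\zeta+r,\ell)\,dr$$
have the form used in (11). The kernels and their derivatives are $O(e^{-r})$ on this compact set. By (7), the functions $g$, $g'$, $\mathsf Xg$, $\mathsf Xg'$ and $h\mathsf X^2g$ are $O(1)$. Equation (8) then gives $|g''|\lesssim1$ and $|\mathsf Xg''|+|g'''|\lesssim1+|\mathsf Xf|+|f'|\lesssim\Lambda$. This proves (9) and (10).

*Case 3: $\zeta\le\ell+B$ and $\ell\ge2$.* The unique bounded solution of $\delta^2H-H''=f\varphi$ is the convolution of $f\varphi$ with $e^{-\delta|\cdot|}/(2\delta)$. Hence
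$$g=\frac{w_++w_-}{2\delta},\qquad w_\pm=\int_0^\infty e^{-d_\pm r-r^2/2}f(\zeta\mp r,\ell)\,dr,\qquad w_\pm'=\pm(f-d_\pm w_\pm).\tag{12}$$
Put $J_\pm=\max(1,d_\pm)$. Since $d_\pm$ is bounded below, $|d_\pm|\lesssim J_\pm$. Moreover, $e^{-d_\pm r-r^2/2}$ times any fixed polynomial in $(d_\pm r,r,\delta^{-1})$ is $O(e^{-J_\pm r/2})$. By (5), (7) and (11),
$$J_\pm|w_\pm|+|\mathsf Xw_\pm|+h|\mathsf X^2w_\pm|\lesssim1 .$$
We next show that
$$J_\pm\int_0^\infty e^{-J_\pm r/2}\big(|f'|+|\mathsf Xf|\big)(\zeta\mp r,\ell)\,dr\lesssim\Lambda .\tag{13}$$
For the lower sign, $J_-\asymp L$, so $J_-e^{-J_-r/2}\lesssim\kappa_{1/L}(r)$. The bound follows from (7) and the Cauchy convolution identity $\kappa_{1/L}*\kappa_h=\pi\kappa_{h+1/L}$. For the upper sign, the integrand vanishes unless $|\zeta-r|\ge\delta-O(1)$, which forces $r\ge d_+-O(1)$. On that set $J_+e^{-J_+r/2}\lesssim1$, so the left side of (13) is $O(1)$.

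By (11), (13) and differentiation under the integral, $J_\pm(|w_\pm'|+|\mathsf Xw_\pm|)\lesssim\Lambda$. The last identity in (12) then gives
$$|w_\pm'|\lesssim1,\qquad |w_\pm''|+|\mathsf Xw_\pm'|\lesssim\Lambda .$$
Since $\zeta\lesssim\delta\asymp L$, we obtain (9) and the bounds on $g''$, $\mathsf X\mathsf Yg$ and $\mathsf Y^2g$.

Finally, the terms $\pm f$ in (12) cancel in $g'$, and therefore
$$g''=g+\frac{d_-w_-'-d_+w_+'}{2\delta}.$$
The coefficients $d_\pm/\delta$ are bounded, and so are their derivatives under $\mathsf X$ and $\partial_\zeta$. Hence $|\mathsf Xg''|+|g'''|\lesssim\Lambda$, which completes (10). ∎

### A.4 Proof of Theorem 1(i)

Put $G_1=z\partial_zG=\tau^{-2}\mathsf Yg$ and $G_2=\partial_z^2G=\tau^{-4}g''$. By Lemma 2, $|G|+|G_1|\lesssim\tau^{-2}$ and $|G_2|\lesssim h^{-1}\tau^{-4}$. The function $z^2G=\zeta^2g$ is bounded, by (8) and $\ell^2\le K$. Since $N\ge5$, we have $\mathsf A_\nu\tau^{-2j}\le5\tau^{-2j}$ for $j=1,2$, and $\mathbb E\tau^{-4}<\infty$. Thus $\mathcal LG$ is bounded, $\gamma$ exists, and the expectations below are finite.

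A change of variables gives
$$s\mathsf A_S\mathcal G=\frac m2\,s^{1-m/2}\int_0^sr^{m/2-1}\mathcal G(z,r,t)\,dr .$$
The density of $\hat v_S$ is proportional to $s^{m/2-1}e^{-ms/(2v_S)}$. Fubini's theorem therefore yields $\mathbb E[s\mathsf A_S\mathcal G]=v_S\mathbb E\mathcal G$ for integrable $\mathcal G$. In the same way $\mathbb E[t\mathsf A_T\mathcal G]=v_T\mathbb E\mathcal G$, and so $\mathbb E[\mathsf M\mathcal G]=v\,\mathbb E\mathcal G$. Consequently
$$\mathbb E[\mathcal LG]=\mathbb E\big[(V-Z^2)G+2vG_1-v^2G_2\big].$$
Gaussian integration by parts gives $\mathbb E[(z-v\partial_z)\mathcal G]=\mu\,\mathbb E\mathcal G$. Applying it twice,
$$\mathbb E\big[(Z^2-v)G-2vG_1+v^2G_2\big]=\mu^2\,\mathbb EG .$$
Adding the last two displays gives $\mathbb E[\mathcal LG]=(V-v-\mu^2)\,\mathbb EG$, which is (4). ∎

### A.5 Size of the correction

**Lemma 3.** *There is $C_1\ge1$, depending only on $a$, such that $|\mathcal LG-f|\lesssim\varepsilon\Lambda$ whenever $C_1\varepsilon\le h\le1$.*

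*Proof.* Let $\bar L=\sqrt{\min(K,n)}$. Since $\ell^2\le\min(K,2n)$, we have $L\le3\bar L$. Put $\mathsf D_S=s\partial_s$, $\mathsf D_T=t\partial_t$ and $\vartheta=s/\tau^2\in(0,1)$. Then $\mathsf D_T\vartheta=-\vartheta(1-\vartheta)$, and for any function $w(\zeta,\ell)$,
$$\begin{aligned}\mathsf D_S(\tau^{-2j}w)&=-\vartheta\,\tau^{-2j}\big(j+\tfrac12\mathsf X\big)w,\\ \mathsf D_T(\tau^{-2j}w)&=\tau^{-2j}\big(\tfrac\vartheta2\mathsf X-\tfrac12\mathsf Y-j(1-\vartheta)\big)w .\end{aligned}\tag{14}$$

*Weights.* By (6), $\mathsf X\xi=\xi+O(1)$ and $\mathsf Y\xi=\xi+O(L)$. Hence $|\mathsf X\log\Lambda|\lesssim1/h$ and $|\mathsf Y\log\Lambda|\lesssim\bar L/h$. Let $\mathcal W$ be any of $\tau^{-2}\Lambda$, $\tau^{-4}\Lambda$ and $\tau^{-2}/L$. By (14),
$$\tfrac2m|\mathsf D_S\log\mathcal W|+\tfrac2n|\mathsf D_T\log\mathcal W|\lesssim\varepsilon/h .$$
Choose $C_1$ so that the left side is at most $1/2$. Then $\mathcal W$ grows by at most a factor $e^{r/2}$ inside the integrals defining $\mathsf A_\nu$, so $\mathsf A_\nu\mathcal W\le2\mathcal W$. For functions dominated by these weights, integration by parts gives
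$$\mathsf A_S=\mathrm{Id}-\tfrac2m\mathsf A_S\mathsf D_S,\qquad \mathsf A_T=\mathrm{Id}-\tfrac2n\mathsf A_T\mathsf D_T .\tag{15}$$

*The terms containing $\mathsf M$.* Say that $\mathcal G$ has order $j\in\{1,2\}$ if
$$|\mathcal G|+|\mathsf D_S\mathcal G|+\bar L^{-1}|\mathsf D_T\mathcal G|\lesssim\tau^{-2j}\Lambda .$$
In that case (15) gives $\mathsf M\mathcal G=(s+t)\mathcal G+O(\varepsilon\tau^{2-2j}\Lambda)$. By Lemma 2 and (14), $G_1$ and $(s+t)G_2$ have order 1, and $G_2$ has order 2. Also $\mathsf M(\tau^{-2}\Lambda)\le2\Lambda$, and
$$|\tau^4-(s+t)^2|\,|G_2|\le\ell^2|g''|/n\lesssim\varepsilon\Lambda .$$
It follows that
$$\mathsf MG_1=(s+t)G_1+O(\varepsilon\Lambda),\qquad \mathsf M^2G_2=\tau^4G_2+O(\varepsilon\Lambda).$$

*The term $Kt\mathsf A_TG$.* By Lemma 2 and (14),
$$\mathsf D_TG=-\tfrac12G_1+O(\tau^{-2}/L),\qquad |\mathsf D_T^2G|\lesssim\tau^{-2}\Big(\bar L\Lambda+\frac1{Lh}\Big).$$
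Using (15) twice, $\mathsf A_TG=G-\frac2n\mathsf D_TG+\frac4{n^2}\mathsf A_T\mathsf D_T^2G$. Therefore
$$Kt\,\mathsf A_TG=Kt\,G+\frac{Kt}nG_1+O\Big(\frac{\ell^2}{nL}+\frac{\ell^2\bar L\Lambda}{n^2}+\frac{\ell^2}{n^2Lh}\Big).$$
The remainder is $O(\varepsilon\Lambda)$, because $\ell^2\le2n$, $\ell^2/L\le3\bar L$ and $nh\ge1$.

Adding the terms and using the definition of $\tau^2$,
$$\mathcal LG=(Kt-z^2)G+2\tau^2G_1-\tau^4G_2+O(\varepsilon\Lambda).$$
The main term equals $f$ by (8). ∎

**Choice of $C_0$.** Suppose $h\le a_0/4$ and put $d=h+|p-a|$. By (7), $\Lambda\lesssim1/d$. Consider
$$a+(1-h)f=ha+(1-h)\int_p^1\varpi(b)\,db\in[0,1].$$
Its distance to $\{0,1\}$ is always at least $2a_0h$. If $d\le a_0/2$, the intervals $[a+d,a+3d/2]$ and $[a-3d/2,a-d]$ lie on opposite sides of $p$, and each has $\varpi$-mass $\gtrsim h/d$. So in all cases the distance is $\gtrsim h/d$.

Lemma 3 gives $|\mathcal LG-f|\lesssim\varepsilon/d$. We can thus fix $C_0\ge C_1$ so large that $h=C_0\varepsilon$ implies $a+(1-h)\mathcal LG\in[0,1]$. Then $\gamma\ge1-h$.

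If $C_0\varepsilon>a_0/4$, parts (ii), (iv) and (v) hold by enlarging $C$, since $\varepsilon\le K/n+1/m$ and $\varepsilon\le2/\sqrt N$. In their proofs we therefore assume $h=C_0\varepsilon\le a_0/4$. The tails of $\varpi$ give $|a+f-\mathbb 1\{p\le a\}|\lesssim h/|p-a|$, and so
$$|\psi-a-f|\lesssim\varepsilon\Lambda,\qquad |\psi-\mathbb 1\{p\le a\}|\lesssim\frac\varepsilon{|p-a|}\lesssim\varepsilon\Big(1+\frac1{|\xi|}\Big).\tag{16}$$

### A.6 Proof of Theorem 1(ii)

Let $\eta=|\hat v_S/v_S-1|+|\hat v_T/v_T-1|$, so that $\mathbb E\eta^2\lesssim1/N$. Put $\hat V=K\hat v_T$ and $e_b(\ell)=c_b(\ell)-\ell$. The event $\{p\le b\}$ is $\{|Z|\le\hat c_b\}$, where $\hat c_b=\sqrt{\hat V}+\tau e_b(\ell)$. By (6), $e_b$ and $\ell\partial_\ell e_b$ are bounded for $b\in I$. Hence
$$\hat c_b=\sqrt{\hat V}+\tau_0e_b(\ell_0)+O(\tau_0\eta).\tag{17}$$
Indeed, for $\eta\le1/2$ both $\log(\tau/\tau_0)$ and $\log(\ell/\ell_0)$ are $O(\eta)$. For $\eta>1/2$ it suffices to use $\tau^2\le(1+\eta)\tau_0^2$.

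The test is scale invariant, so we take $v=1$. Then $1<V\le K$ on $H_1$. We may assume $V\le n$, since otherwise (ii) is trivial. Now $c^*=\sqrt V+e_a(\sqrt V)$ and $\tau_0e_a(\ell_0)=e_a(\sqrt V)+O(V/n)$. Also $\mathbb E(\sqrt{\hat V}-\sqrt V)^2\le2V/n$. So (17) gives
$$\mathbb E(\hat c_a-c^*)^2\lesssim V/n+1/N .$$

We now use the principle that, at equal size, an error in a Neyman–Pearson threshold costs only its square (compare Bickel et al., 1981). Put $\mu_0=\sqrt{V-1}>|\mu|$. Let $\pi_1$ and $\pi_0$ be the symmetrized densities of $\mathcal N(\mu,1)$ and $\mathcal N(\mu_0,1)$. The ratio
$$\frac{\pi_1(z)}{\pi_0(z)}=e^{(\mu_0^2-\mu^2)/2}\,\frac{\cosh(\mu z)}{\cosh(\mu_0z)}\tag{18}$$
decreases in $|z|$. Let $\Gamma$ be its value at $c^*$, and let $Q=\pi_1-\Gamma\pi_0$. Since $\Gamma a\le\int\psi^*\pi_1\le1$, we have $\int|Q|\lesssim1$ and $|Q(z)|\lesssim\big||z|-c^*\big|$.

The test $\psi$ is even in $z$. By (4) it rejects with probability exactly $a$ at $\pm\mu_0$. Therefore
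$$\Pi^*(\theta)-\mathbb E_\theta\psi=\mathbb E\int(\psi^*-\psi)\,Q\,dz,$$
where the expectation is over $(\hat v_S,\hat v_T)$.

The set $\{||z|-c^*|\le2|\hat c_a-c^*|\}$ contributes $O((\hat c_a-c^*)^2)$ to the integral. On its complement, $\psi^*=\mathbb 1\{p\le a\}$ and $|\xi|\ge||z|-c^*|/(2\tau)$. By (16), the complement contributes $O(\varepsilon(1+\tau))$. Since $\mathbb E\tau\le\tau_0\lesssim1$, we obtain
$$\Pi^*(\theta)-\mathbb E_\theta\psi\lesssim V/n+1/N+\varepsilon\lesssim K/n+1/m .\tag{19}$$
∎

### A.7 Proof of Theorem 1(iii)

Let $\mathcal E$ be the supremum in the statement. By Proposition 2(b), there is an invariant level-$a$ test $\tilde\psi$ with $\Pi^*(\theta)-\mathbb E_\theta\tilde\psi\le\mathcal E$ on $H_1$. We show that $\tilde\psi$ must be close to the oracle test for one pair of variances, and then use its level at a nearby pair.

*Step 1: closeness to the oracle.* Fix variances with $v=1$ and $\mu_0=\sqrt{V-1}\gtrsim1$. Take $\mu=(\mu_0-1)_+$ and use the notation of A.6. The function $\psi^*-\tilde\psi$ has the sign of $Q$, and $\tilde\psi$ has level $a$. Hence
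$$\mathcal E(s,t):=\int|\psi^*-\tilde\psi|\,|Q|\,dz\quad\text{satisfies}\quad\mathbb E\,\mathcal E(\hat v_S,\hat v_T)\le\mathcal E .$$
By (6), $c^*\gtrsim1$ and $|c^*-\mu_0|\lesssim1$. So $\Gamma\gtrsim1$, and $\pi_0\gtrsim1$ on $\{||z|-c^*|\le1\}$. For $z>0$, the logarithmic derivative of (18) is at most $-(\mu_0-\mu)\tanh(\mu_0z)$. It follows that
$$|Q(z)|\gtrsim\min\big(1,\big||z|-c^*\big|\big)\,\pi_0(z).\tag{20}$$

*Step 2: change of variances.* Consider a second pair of variances, marked with bars, such that $\bar v\in[\frac12,\frac32]$, $\bar V>\bar v$, and $\bar\mu_0=\sqrt{\bar V-\bar v}$ is within $1$ of $\mu_0$. Let $\bar\pi_0$ be the symmetrized density of $\mathcal N(\bar\mu_0,\bar v)$. Then $\bar\pi_0\lesssim1$. Also $\int\bar\pi_0^2/\pi_0\lesssim1$, by joint convexity and a Gaussian integral. We claim that
$$\int|\psi^*-\tilde\psi|\,\bar\pi_0\,dz\lesssim\sqrt{\mathcal E(s,t)} .$$
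We may assume $0<\mathcal E(s,t)\le1$. Split the integral according to whether $||z|-c^*|$ is below $\sqrt{\mathcal E(s,t)}$, between this value and $1$, or above $1$. The first part is controlled by its length and the second by (20). The third is controlled by (20) and the Cauchy–Schwarz inequality. This proves the claim.

Suppose that the two pairs differ in only one variance, by a factor $1\pm\omega$, and that this variance is estimated with $j$ degrees of freedom. The likelihood ratio of $(\hat v_S,\hat v_T)$ then has second moment $(1-\omega^2)^{-j/2}$, which is bounded if $j\omega^2\le1/4$. The level of $\tilde\psi$ at the second pair and the Cauchy–Schwarz inequality give
$$\int\psi^*\bar\pi_0\,dz-a\lesssim\sqrt{\mathcal E}.$$
If the oracle threshold $\bar c^*$ of the second pair is below $c^*$, the left side is the $\bar\pi_0$-mass of $\{\bar c^*<|z|\le c^*\}$. Since $\bar\pi_0\gtrsim1$ within distance one of $\bar c^*$,
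$$\min(1,c^*-\bar c^*)\lesssim\sqrt{\mathcal E}.\tag{21}$$

*Step 3: two perturbations.* In general $c^*=\sqrt v\,c_a(\sqrt{V/v})$. Let $\iota(\ell)=\ell\,\partial_\ell c_a/c_a-1$, which is bounded by (6). With $\iota$ evaluated at $\sqrt{V/v}$,
$$\frac{\partial\log c^*}{\partial\log v_T}=\frac12+\frac{v_S}{2v}\,\iota,\qquad \frac{\partial\log c^*}{\partial\log v_S}=-\frac{v_S}{2v}\,\iota .$$
Below, $\omega_0>0$ is a small constant depending only on $a$.

First take $v_S\le1/4$ so small that the first derivative is at least $1/4$ whenever $v\ge1/2$. Set $v_T=1-v_S$. Since $K\ge2$, we have $\mu_0\asymp c^*\asymp\sqrt K$. Let $\bar v_T=(1-\omega)v_T$ with $\omega=\omega_0/\sqrt{n+K}$. The conditions of Step 2 hold, and $c^*-\bar c^*\gtrsim\omega\sqrt K$. By (21), $\mathcal E\gtrsim K/(n+K)$.

Next, $\iota$ is analytic and $\iota(0)=-1$. So there is $\ell_1\in(1,\sqrt2)$, depending only on $a$, with $\iota(\ell_1)\ne0$. Take $v_T=\ell_1^2/K$ and $v_S=1-v_T\ge1-\ell_1^2/2$. Let $\bar v_S=(1\pm\omega)v_S$ with $\omega=\omega_0/\sqrt m$, using the sign of $\iota(\ell_1)$. The conditions of Step 2 hold again, and $c^*-\bar c^*\gtrsim\omega$. By (21), $\mathcal E\gtrsim1/m$. The two bounds together prove (iii). ∎

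### A.8 Proof of Theorem 1(iv)

The pointwise bound is in (16). For the rest we use two facts.

First, the law of $U=\sqrt{2n}\,(\sqrt{\hat v_T/v_T}-1)$ is within total variation $O(n^{-1/2})$ of $\mathcal N(0,1)$. Indeed, the logarithmic derivative of its density relative to $\varphi$ is $(U^2/2-1)/(\sqrt{2n}+U)$. This has second moment $O(1/n)$ for $n\ge5$, by the Cauchy–Schwarz inequality. The Gaussian logarithmic Sobolev inequality (Gross, 1975) and Pinsker's inequality bound the total variation by half the square root of that moment.

Second, for $U_1\sim\mathcal N(0,1)$, $\zeta_0\in\mathbb R$ and $r_1,r_2\ge0$,
$$\mathbb P\big(|U_1-\zeta_0|\le r_1|U_1|+r_2\big)\lesssim r_1+r_2 .\tag{22}$$
To see this, assume $r_1\le1/2$ and $r_2\le1$. The event confines $U_1$ to a set of length $O(r_1(1+|\zeta_0|)+r_2)$, on which $|U_1|\ge\frac23(|\zeta_0|-1)$.

Now fix $b\in I$ and put
$$U_1=\frac{Z-\mu-\sqrt{V/(2n)}\,U}{\tau_0},\qquad \zeta_0=c_b(\ell_0)-\frac\mu{\tau_0}.$$
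By (17), the events $\{Z\le\hat c_b\}$ and $\{U_1\le\zeta_0\}$ differ only where $|U_1-\zeta_0|\lesssim\eta$. Outside the event $\{|U|>\sqrt{2n}\}$, which has probability $O(1/n)$, we have $\eta\lesssim|U|/\sqrt n+|\hat v_S/v_S-1|$.

At a cost $O(n^{-1/2})$ we may replace $U$ by a standard normal variable. Then $U_1$ is standard normal, and $|U|\le|U_1|+|U_2|$ for an independent standard normal $U_2$. Applying (22) conditionally on $(U_2,\hat v_S)$ gives $\mathbb P(Z\le\hat c_b)=\Phi(\zeta_0)+O(N^{-1/2})$. The same argument applies to $-Z$. Hence, uniformly in $b\in I$,
$$\mathbb P_\theta(p\le b)=\Pi_b(\theta)+O(N^{-1/2}).\tag{23}$$

By (6), the first two derivatives of $b\mapsto\Pi_b$ are bounded on $I$. The density $\varpi$ has mean $a$ and variance $O(h)$. Therefore
$$\mathbb E(a+f)=\int\mathbb P(p\le b)\,\varpi(b)\,db=\Pi_a+O(N^{-1/2}).$$
By (16), it remains to show that $\varepsilon\,\mathbb E\Lambda\lesssim N^{-1/2}$.

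From (23), $\mathbb P(|p-a|<r)\lesssim r+N^{-1/2}$ for all $r>0$. Integrating over level sets gives, for every fixed $h'\ge h$,
$$\mathbb E\,\kappa_{h'}(p-a)\lesssim1+N^{-1/2}/h .$$
On $\{\eta\le1/2\}$ we have $L\asymp1+\ell_0$. There (7) gives $\Lambda\lesssim1+\kappa_h(p-a)+\kappa_{h'}(p-a)$, with $h'=h+1/(1+\ell_0)$. The complementary event has probability $O(1/N)$, and $\varepsilon\Lambda\lesssim1$ always. Since $h\asymp\varepsilon\lesssim N^{-1/2}$, the bound follows. ∎

### A.9 Proof of Theorem 1(v)

By Proposition 2(b) it suffices to bound the power of an invariant level-$a$ test $\tilde\psi$. By scaling and symmetry, take $v=1$ and $\mu\ge0$. If $V\le\sqrt n$, the result follows from $\mathbb E_\theta\tilde\psi\le\Pi^*(\theta)$ and the first inequality in (19).

Suppose $V>\sqrt n$. Then $\ell_0>1$ and $\ell_0^{-2}\lesssim n^{-1/2}$. Put
$$z_a=\Phi^{-1}(a),\qquad \delta_0=\sqrt{\ell_0^2-1},\qquad d=\frac{\sqrt{V-1}-\mu}{\tau_0}>0 .$$
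We have $c_a(\ell_0)\ge\delta_0+z_a$ and $\delta_0=\sqrt{V-1}/\tau_0+O(n^{-1/2})$. Also $\Phi(-\delta_0-z_a)\lesssim\ell_0^{-2}$. Part (iv) therefore gives
$$\mathbb E_\theta\psi\ge\Phi(d+z_a)-O(N^{-1/2}).\tag{24}$$
If $d>\sqrt{n/2}$, the right side is $1-O(N^{-1/2})$ and we are done.

Otherwise let $\omega=d\sqrt V/(2n\tau_0)\le d/\sqrt{2n}\le1/2$, and consider the parameter
$$\bar v_S=v_S,\qquad \bar v_T=(1-\omega)^2v_T,\qquad \bar\mu=(1-\omega)\sqrt{V-1}.$$
It lies in $H_0$, because $(K-1)\bar v_T-v_S\le(1-\omega)^2(V-1)$. Moreover $\bar v=1+O(\omega)$ and $\bar\mu=\mu+d/\tau_0+O(\omega)$.

By the first fact of A.8, the laws of $(Z,\sqrt{\hat V})$ at the alternative and at this null point are within total variation $O(n^{-1/2})$ and $O((1+d)n^{-1/2})$, respectively, of
$$\mathbb Q_1=\mathcal N(\mu,1)\otimes\mathcal N\Big(\sqrt V,\frac V{2n}\Big),\qquad \mathbb Q_0=\mathcal N\Big(\mu+\frac d{\tau_0},1\Big)\otimes\mathcal N\Big(\sqrt V-\frac{dV}{2n\tau_0},\frac V{2n}\Big).$$
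The independent statistic $\hat v_S$ has the same law at both points, so we integrate it out. We extend $\tilde\psi$ by zero to nonpositive values of the second coordinate.

The Mahalanobis distance between $\mathbb Q_0$ and $\mathbb Q_1$ is exactly $d$. The Neyman–Pearson lemma gives
$$\mathbb E_{\mathbb Q_1}\tilde\psi\le\Phi(d+z_a)+e^{-dz_a-d^2/2}\big(\mathbb E_{\mathbb Q_0}\tilde\psi-a\big).$$
Since $(1+d)e^{-dz_a-d^2/2}\lesssim1$, we get $\mathbb E_\theta\tilde\psi\le\Phi(d+z_a)+O(n^{-1/2})$. Together with (24), this proves (v). ∎

### A.10 Proof of Proposition 3

Since $R_1q^{1-a'}\ge R_0q^a$, the two terms in $\bar\psi$ have disjoint supports, so $\bar\psi$ is a test. The prior gives $\mu^2\le\rho^2\|u\|^2\sigma_T^2$, and $H_0$ then implies $R\ge R_0$. Recall that $\hat R/R\sim\mathcal F(m,n)$.

Under $H_0$, the expectations of the two terms are at most $a$ and $a'$ if $R_0\le R\le R_1$. They are at most $a'$ and $a$ if $R\ge R_1$. In both cases $\mathbb E\bar\psi\le(1-1/N)(a+a/N)\le a$.

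If $R\ge R_2$, then $\mathbb E\psi_\rho\le a'$ and $\mathbb P(\hat R\le R_1q^{1-a'})\le a'$. This gives the power bounds. Finally, the exponential tail bounds for chi-square variables show that $q^{a'}$, $q^a$ and $q^{1-a'}$ all tend to one. ∎

### A.11 Proof of Proposition 4

By Theorem 1(iv) and (6), the power of $\psi$ tends to one if and only if $(\sqrt V-|\mu|)/\tau_0\to\infty$. On $H_1$ we have $|\mu|\le\sqrt V$ and $v\le\tau_0\sqrt V$. The condition is therefore equivalent to $(V-v-\mu^2)/(\tau_0\sqrt V)\to\infty$, and $\tau_0\sqrt V\asymp\sqrt{vV}+V/\sqrt n$. The statement on invariant tests follows from Theorem 1(v).

The ratio (18) is at most $e^{\Delta\mathcal R(x)/(2v)}$, so $\Pi^*\le a\,e^{\Delta\mathcal R(x)/(2v)}$. The last inequality follows from $\Delta\mathcal R(x)\le(K-1)v$. ∎
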